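# Sharp Stability Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gama, Bruna and Ribeiro showed that graph neural networks (GNNs) with integral Lipschitz filters are stable to relative perturbations of the graph. For a perturbation of size $\varepsilon$ of a graph with $N$ nodes, their bound is of order $\sqrt N\varepsilon$, up to an unquantified second order term. We show that the true worst-case order is $\varepsilon\log\min\{N,1/\varepsilon\}$. First, we prove an upper bound with explicit constants and no unspecified remainder. It holds for graphs of any size and, when filter banks are normalized in operator norm, for networks of any width. Then, we prove a matching lower bound for ReLU networks of any depth, by reweighting the edges of a hypercube. The same construction shows that the bound $\varepsilon\log(1/\varepsilon)$ on the operator modulus of continuity of a bounded Lipschitz function is sharp. This closes a gap left open by Aleksandrov and Peller.

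## I. Introduction

Stability to deformations is one of the standard explanations for the success of convolutional architectures [1]. For graph neural networks (GNNs), the deformation acts on the shift operator $S$ that represents the graph. Gama, Bruna and Ribeiro [2] studied relative perturbations $\hat S=S+ES+SE$ with $\|E\|\le\varepsilon$. For a GNN with $L$ layers, $F$ features per hidden layer and filters with integral Lipschitz constant $C$, they bounded the change in the output by
$$2C\,(1+\delta\sqrt N)\,LF^{L-1}\varepsilon+O(\varepsilon^2).\tag{1}$$
Here $N$ is the number of nodes, and $\delta\le8$ measures the misalignment between the eigenvectors of $S$ and $E$. This bound remains in current use [3]. Unless the eigenvectors are nearly aligned, it says nothing about graphs with more than about $1/\varepsilon^2$ nodes.

The main contribution of this paper is to determine the correct order of this bound. For the same filters and perturbations, and small $\varepsilon$, the worst-case change is
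$$\Theta\big(C\,LF^{L-1}\,\varepsilon\,\log\min\{N,1/\varepsilon\}\big),\tag{2}$$
with universal implied constants (Cor. 2). The factor $F^{L-1}$ comes from normalizing each filter separately. If each bank is normalized as a whole, the width disappears altogether.

Bounds that do not involve $N$ are known under other hypotheses. Some require more regularity of the filters, such as weighted summability of their coefficients [4]–[6] or a Lipschitz derivative [7]. Others measure the perturbation in Frobenius norm [6], which can exceed the operator norm by a factor $\sqrt N$.

The closest results come from operator theory and concern one scalar Lipschitz function under absolute perturbations. Farforovskaya [8] obtained a stability constant of order $\log^2N$. The work of Nazarov and Peller [9] and of Aleksandrov and Peller [10] gives $\log N$, which is sharp when $\varepsilon$ may be arbitrarily small. In unrestricted dimension, [10] gives the upper bound $\varepsilon\log(1/\varepsilon)$ for bounded Lipschitz functions, constructs an example of order $\varepsilon\sqrt{\log(1/\varepsilon)}$, and leaves the gap open. We know of no later resolution. We go past these results in two ways. Our upper bounds hold for matrix-valued responses with no loss in the size of the matrices, whereas applying the scalar results entrywise to an $F\times F$ bank loses a factor $F$. Our lower bound closes the gap in [10] and carries over to edge reweightings and deep nonlinear networks.

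Sec. II treats filter banks. We bound the effect of absolute perturbations (Thm. 1), show that the bound is sharp (Thm. 2), and turn to relative perturbations (Thm. 3). Sec. III gives the upper bound (Thm. 4) and the lower bound (Thm. 5) for GNNs. Sec. IV discusses the results and Sec. V concludes. The proofs are in the appendices, where we also credit the ideas they borrow.

## II. Stability Properties of Graph Filter Banks

A shift operator is a real symmetric matrix $S=\sum_{j=1}^N\lambda_jv_jv_j^{\mathsf T}$ with orthonormal eigenvectors $V=[v_1,\dots,v_N]$. A signal with $F$ features is a vector of $\mathbb R^N\otimes\mathbb R^F$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\mathbf I$ for the identity.

A bank of filters $h^{fg}$ with $F$ inputs and $F'$ outputs has the frequency response $H(\lambda)=[h^{fg}(\lambda)]\in\mathbb R^{F'\times F}$. It acts as
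$$H(S)=\sum_jv_jv_j^{\mathsf T}\otimes H(\lambda_j),$$
so that output feature $f$ is $\sum_gh^{fg}(S)x^g$. A single filter is the case $F=F'=1$.

**Definition 1 (Filter class).** A bank is of class $(B,C,K)$ if, for all real $\lambda$ and $\mu$,
$$\|H(\lambda)\|\le B,\qquad \frac{|\mu+\lambda|}2\|H(\mu)-H(\lambda)\|\le C|\mu-\lambda|,\qquad\|H(\mu)-H(\lambda)\|\le K|\mu-\lambda|.$$

The middle inequality is the integral Lipschitz condition of [2]. The filters in [2] are analytic and satisfy $|\lambda h'(\lambda)|\le C$, so each is of class $(1,C,K)$ for some finite $K$. In Thms. 1, 3 and 4, the inequalities are only needed on an interval containing $0$ and the spectra of both graphs. Polynomial filters are therefore covered too.

**Definition 2 (Perturbation size).** For $\varepsilon>0$ and $r\ge1$, a symmetric matrix $E$ has size $(\varepsilon,r)$ if $\|E\|\le\varepsilon$ and $\|E\|_{\rm F}^2\le r\varepsilon^2$.

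One can always take $r=N$, or $r=\operatorname{rank}E$ if $E\neq0$. Our upper bounds are expressed through the increasing function
$$\Gamma(n)=\min\{\sqrt n,\ 40+30\log_2n\},\qquad n\ge1.$$

### A. Distance Modulo Permutation

As in [2], we compare two maps on graph signals by
$$\|\Psi-\hat\Psi\|_{\mathcal P}=\min_{P}\max_{\|x\|=1}\|P^{\mathsf T}\Psi(x)-\hat\Psi(P^{\mathsf T}x)\|,$$
where $P$ ranges over permutations of the nodes. Filters and GNNs are permutation equivariant [2, Props. 1 and 2], so relabeling $\hat S$ does not change this distance. We therefore state upper bounds for graphs whose labels have already been matched. They imply the same bounds in $\|\cdot\|_{\mathcal P}$ for every relabeling of $\hat S$.

### B. Effect of Absolute Perturbations on Filter Banks

**Theorem 1.** *Let $\hat S=S+E$ with $E$ of size $(\varepsilon,r)$, and let the bank $H$ be $K$-Lipschitz. Then*
$$\|H(\hat S)-H(S)\|\le K\,\Gamma(n)\,\varepsilon,\qquad n=\min\{r,\ (3+2\|S\|/\varepsilon)^2\}.$$

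*Proof.* See Appendix B. ∎

For a single filter, Thm. 1 follows from [9], [10] up to the constants. What is new is that it holds for any numbers of inputs and outputs. Its dependence on $\varepsilon$ cannot be improved, even for one fixed filter.

**Theorem 2.** *There is a $1$-Lipschitz function $h:\mathbb R\to[-1,1]$ with the following property. For every sufficiently small $\varepsilon>0$, there are symmetric matrices $S,\hat S$ of norm at most $1$ with $\|\hat S-S\|\le\varepsilon$ and*
$$\|h(\hat S)-h(S)\|\ge\tfrac1{60}\,\varepsilon\log_2(1/\varepsilon).$$

*Proof.* See Appendix E. ∎

This raises the lower bound $\varepsilon\sqrt{\log(1/\varepsilon)}$ of [10, §9] to the order of the upper bound.

### C. Effect of Relative Perturbations on Filter Banks

A relative perturbation has the form
$$\hat S=S+ES+SE.\tag{3}$$
If $E$ is diagonal, the weight of edge $(i,j)$ is multiplied by $1+E_{ii}+E_{jj}$.

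**Theorem 3.** *Let (3) hold with $E$ of size $(\varepsilon,r)$ and $\varepsilon\le1$. Let $H$ be a bank of class $(B,C,K)$. Then*
$$\|H(\hat S)-H(S)\|\le2\,\Gamma(n)\,\big(C\varepsilon+K\|S\|\varepsilon^2\big),\qquad n=\min\{r,\ 9/\varepsilon^2\}.$$

*Proof.* See Appendix C. ∎

Thm. 3 needs no information on eigenvectors. When such information is available it can still be used.

**Corollary 1.** *In the setting of Thm. 3, let $U$ be an orthogonal eigenvector matrix of $E$ and let $\delta=(\|U-V\|+1)^2-1$. Then*
$$\|H(\hat S)-H(S)\|\le2C\big(1+\delta\,\Gamma(N)\big)\varepsilon+O(\varepsilon^2).$$

*Proof.* See Appendix C. ∎

Since $\Gamma(N)\le\sqrt N$, this contains [2, Thm. 2] for every $N$ and $\delta$.

**Remark 1 (The quadratic term is needed).** Let $S$ be the complete bipartite graph on $\{1,2\}\cup\{3,4\}$ with weights $1/2$. Its eigenvalues are $\pm1,0,0$. Let $E=\varepsilon\operatorname{diag}(1,-1,1,-1)$ with $\varepsilon\le1$. The eigenvalues of $\hat S$ are $\pm t$ and $\pm(1+t)$, where $t>0$ solves $t(1+t)=\varepsilon^2$. The filter $h(\lambda)=\min\{1,K|\lambda|\}$ is of class $(1,1,K)$. Comparing smallest eigenvalues gives $\|h(S)-h(\hat S)\|_{\mathcal P}\ge\min\{1,K\varepsilon^2/2\}$. So the remainder cannot be controlled by $C$, $N$ and $\|S\|$ alone.

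## III. Stability Properties of Graph Neural Networks

A GNN with banks $H_\ell(\lambda)\in\mathbb R^{F_\ell\times F_{\ell-1}}$ computes
$$x_0=x,\qquad x_\ell=\sigma\big(H_\ell(S)x_{\ell-1}\big),\qquad\Phi(S,x)=x_L.$$
The nonlinearity $\sigma$ acts entrywise, is $1$-Lipschitz, and satisfies $\sigma(0)=0$. The last condition is also used, implicitly, in the proof of [2, Thm. 4]. We consider two normalizations.

- **Per filter**, as in [2]. Every $h^{fg}_\ell$ is of class $(1,C,K)$, $F_0=F_L=1$, and the hidden layers have $F$ features. We set $\kappa=F^{L-1}$.
- **Per bank.** Every $H_\ell$ is of class $(1,C,K)$ and the widths are arbitrary. We set $\kappa=1$.

### A. Stability of GNNs to Relative Perturbations

**Theorem 4 (GNN stability).** *Let (3) hold with $E$ of size $(\varepsilon,r)$ and $\varepsilon\le1$, and put $n=\min\{r,9/\varepsilon^2\}$. If $H_\ell$ is of class $(B_\ell,C_\ell,K_\ell)$, then*
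$$\|\Phi(\hat S,x)-\Phi(S,x)\|\le2\,\Gamma(n)\,\|x\|\sum_{\ell=1}^L\big(C_\ell\varepsilon+K_\ell\|S\|\varepsilon^2\big)\prod_{k\ne\ell}B_k.\tag{4}$$
*In particular, under either normalization,*
$$\|\Phi(S,\cdot)-\Phi(\hat S,\cdot)\|_{\mathcal P}\le2\,\Gamma(n)\,L\kappa\,\big(C\varepsilon+K\|S\|\varepsilon^2\big).\tag{5}$$

*Proof.* See Appendix D. ∎

### B. Optimality of the Stability Bound

**Theorem 5 (GNN lower bound).** *Let $N\ge2$, $L,F\ge1$ and $C>0$. Put $\tau=\max\{1,LC\}$ and let $0<\varepsilon\le10^{-7}/\tau$. Under either normalization, with $K=C$, there exist*

- *a graph on at most $N$ nodes with nonnegative weights and $\|S\|\le2$,*
- *a diagonal matrix $E$ with $\|E\|\le\varepsilon$, and*
- *a ReLU network with $L$ layers, hidden width $F$, and filters given by everywhere convergent power series,*

*such that $\hat S=S+ES+SE$ satisfies*
$$\|\Phi(S,\cdot)-\Phi(\hat S,\cdot)\|_{\mathcal P}\ge\frac{L\kappa\,C\varepsilon}{1500}\,\log_2\min\Big\{N,\frac1{\tau\varepsilon}\Big\}.$$

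*Proof.* See Appendix E. ∎

The two theorems give the precise form of (2).

**Corollary 2 (Sharp order).** *Fix a normalization and $N,L,F,C,\tau$ as in Thm. 5, and let $0<\varepsilon\le10^{-7}/\tau^2$. Let $\omega$ be the supremum of $\|\Phi(S,\cdot)-\Phi(\hat S,\cdot)\|_{\mathcal P}$ over graphs with at most $N$ nodes, perturbations (3) with $\|E\|\le\varepsilon$, and GNNs with $K\|S\|\varepsilon\le C$. Then*
$$\frac1{3000}\ \le\ \frac{\omega}{L\kappa\,C\varepsilon\,\log_2\min\{N,1/\varepsilon\}}\ \le\ 520.$$

*Proof.* The lower bound follows from Thm. 5, because $1/(\tau\varepsilon)\ge\varepsilon^{-1/2}$. For the upper bound, use (5) with $r=N$. Since $9/\varepsilon^2\le\varepsilon^{-3}$, we have $\Gamma(n)\le130\log_2\min\{N,1/\varepsilon\}$. ∎

The condition $K\|S\|\varepsilon\le C$ says that the quadratic term in (5) does not dominate. By Remark 1, some such condition is necessary.

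## IV. Discussions

**Large graphs.** Fix a GNN and a bound on $\|S\|$. Thm. 4 gives a change of order at most $\varepsilon\log(1/\varepsilon)$ on all graphs, however large. In [2], independence of $N$ is obtained for perturbations close to a multiple of the identity. Thm. 5 shows that, for general perturbations, no bound linear in $\varepsilon$ holds uniformly over graph sizes and over the filter class. If $E$ is diagonal and supported on $k$ nodes, we may take $r=k$, and the stability constant is of order $\log(2k)$.

**Wide banks.** Consider a bank with one input and many filters of class $(1,C,K)$, at most $p$ of which are nonzero at any one frequency. The bank is of class $\sqrt{2p}\,(1,C,K)$, whatever the number of filters. Adding frequency bands with bounded overlap therefore leaves (4) unchanged.

**The source of the logarithm.** The graph in Thm. 5 is a hypercube whose weights decay geometrically with the coordinate. Its spectrum is a Cantor-like set with $m$ scales, and the slope of the filter changes sign from each scale to the next. One reweighting of the edges makes all $m$ scales push the output at a single node in the same direction. The construction needs $2^m$ nodes, and its finest scale must exceed $\varepsilon$. These two constraints produce $\log\min\{N,1/\varepsilon\}$. Filters with a controlled amount of extra smoothness cannot oscillate in this way, which is consistent with [4]–[7].

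## V. Conclusions

We determined, up to universal constants, the worst-case effect of a small relative perturbation on a GNN with integral Lipschitz filters. The factor $\sqrt N$ is replaced by $\log\min\{N,1/\varepsilon\}$, the remainder is explicit, and the width matters only through the norms of the banks. The numerical constants are not optimized. In particular, the logarithmic branch of $\Gamma$ takes over only near $n=3.5\cdot10^5$. We have not determined the exact order when $LC$ is comparable to $1/\varepsilon$, and we have not treated nonsymmetric shift operators.

## Appendix A. Divided Differences of Matrix-Valued Functions

Fix real numbers $\mu_i$ and $\lambda_j$. For a matrix-valued kernel $M(\mu,\lambda)$ and a scalar matrix $X$, let $M\circ X$ be the block matrix with blocks $X_{ij}M(\mu_i,\lambda_j)$. The Cauchy–Schwarz inequality gives
$$\|M\circ X\|\le\max_{i,j}\|M(\mu_i,\lambda_j)\|\,\|X\|_{\rm F}.\tag{6}$$
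If $M(\mu,\lambda)=M_1(\mu)M_2(\lambda)$, then $M\circ X$ is $X\otimes\mathbf I$ multiplied on each side by a block diagonal matrix. Hence
$$\|M\circ X\|\le\max_i\|M_1(\mu_i)\|\,\max_j\|M_2(\lambda_j)\|\,\|X\|.\tag{7}$$
For a function $G$, put $G^{[1]}(\mu,\lambda)=(G(\mu)-G(\lambda))/(\mu-\lambda)$ if $\mu\ne\lambda$, and $G^{[1]}(\lambda,\lambda)=0$.

In Lemmas 1 and 2, $G$ is matrix-valued and $1$-Lipschitz in operator norm on an interval containing all the points and intervals involved. We write $|I|$ for the length of an interval $I$.

**Lemma 1.** *Suppose all $\mu_i$ lie in a compact interval $\Omega_1$, all $\lambda_j$ lie in a compact interval $\Omega_2$, and $\operatorname{dist}(\Omega_1,\Omega_2)\ge\min\{|\Omega_1|,|\Omega_2|\}$. Then $\|G^{[1]}\circ X\|\le2\|X\|$.*

*Proof.* After transposing if necessary, we may assume that $\Omega_2=[c-\rho,c+\rho]$ is the shorter interval. If $\rho=0$, the kernel depends only on $\mu$ and (7) applies. Otherwise $|\mu-c|\ge3\rho$ on $\Omega_1$. With $G_c=G-G(c)$,
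$$G^{[1]}(\mu,\lambda)=\sum_{p\ge0}\left[\frac{G_c(\mu)\,(\lambda-c)^p}{(\mu-c)^{p+1}}-\frac{G_c(\lambda)\,(\lambda-c)^p}{(\mu-c)^{p+1}}\right].$$
By (7), the $p$th summand contributes at most $(3^{-p}+3^{-p-1})\|X\|$. These bounds sum to $2\|X\|$. ∎

**Lemma 2.** *Let $\|X\|\le1$ and $n\ge1$. Suppose that either (a) $\|X\|_{\rm F}^2\le n$, or (b) the $\mu_i$ and $\lambda_j$ together take at most $n$ distinct values. Then*
$$\|G^{[1]}\circ X\|\le\gamma(n):=12+10\log_2n.$$

Cutting the line into intervals of small mass, and expanding about the center of the shorter of two intervals, are ideas of Nazarov and Peller [9]. Their proof then counts dimensions, and for a bank that count grows with the number of features. We instead sum over nested partitions, in the manner of the semi-separated pair decompositions of computational geometry [11].

*Proof.* Fix unit block vectors $(\xi_i)$ and $(\eta_j)$, and put $z_{ij}=X_{ij}\,\xi_i^{\mathsf T}G^{[1]}(\mu_i,\lambda_j)\eta_j$. We must bound $|\sum z_{ij}|$. Indices with $\xi_i=0$ or $\eta_j=0$ can be discarded.

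*Cells.* Partition $[0,2)$ into half-open intervals $R_i$ of length $\|\xi_i\|^2$ and $Q_j$ of length $\|\eta_j\|^2$. Order them so that the step function $q$, equal to $\mu_i$ on $R_i$ and to $\lambda_j$ on $Q_j$, is nondecreasing. The *cells of level $k$* are the $2^k$ half-open intervals of length $2^{1-k}$ that partition $[0,2)$. For cells $I,J$, define
$$\alpha_i(I)=\frac{|I\cap R_i|}{|R_i|},\qquad\beta_j(J)=\frac{|J\cap Q_j|}{|Q_j|},\qquad Z(I,J)=\sum_{i,j}\alpha_i(I)\beta_j(J)z_{ij}.$$
Then $Z$ is additive in each argument. Put $a_I=\sum_i|I\cap R_i|$ and $b_I=\sum_j|I\cap Q_j|$, so that $a_I+b_I=|I|$.

Let $I^*$ be the convex hull of $q(I)$. Call $I$ *active* if $|I^*|>0$. If $I$ is not active, then $Z(I,I)=0$. Call an unordered pair of distinct cells of the same level *close* if $\operatorname{dist}(I^*,J^*)<\min\{|I^*|,|J^*|\}$.

Consider a pair of level $k$ that is not close. The vectors $(\alpha_i(I)\xi_i)$ and $(\beta_j(J)\eta_j)$ have squared norms at most $a_I$ and $b_J$. Lemma 1, applied to the submatrix of $X$ on their supports, gives $|Z(I,J)|\le2\sqrt{a_Ib_J}\le a_I+b_J$. Therefore
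$$|Z(I,J)|+|Z(J,I)|\le|I|+|J|=2^{2-k}.\tag{8}$$

*Counting.* Let $d_k$ be the number of active cells of level $k$, and $c_k$ the number of close pairs. Charge each close pair to a member $I$ whose hull is shortest. That member is active. Suppose that $\{I,J\}$ and $\{I,J'\}$ were both charged to $I$, with $J$ between $I$ and $J'$. Monotonicity of $q$ would give $\operatorname{dist}(I^*,J'^*)\ge|J^*|\ge|I^*|$, contradicting closeness. So each active cell is charged at most once from each side, and $c_k\le2d_k$. Also $c_0=0$ and $d_0\le1$.

*Summing over levels.* Let
$$Z_k=\sum_{I\text{ active}}Z(I,I)+\sum_{\{I,J\}\text{ close}}\big(Z(I,J)+Z(J,I)\big),$$
with both sums taken at level $k$. Then $Z_0=\sum z_{ij}$. Halving all cells in $Z_k$ produces diagonal terms and $4c_k+d_k$ unordered pairs of level $k+1$. Every term of $Z_{k+1}$ occurs among them. Indeed, hulls grow on passing to parents, so an active cell has an active parent, and a close pair has either close parents or a common active parent. The remaining diagonal terms vanish, and the remaining $4c_k+d_k-c_{k+1}$ pairs are not close. By (8) and $c_0=0$, for every $p\ge1$,
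$$|Z_0-Z_p|\le2\sum_{k=0}^{p-1}\frac{4c_k+d_k-c_{k+1}}{2^k}\le2\sum_{k=0}^{p-1}\frac{2c_k+d_k}{2^k}\le2+10\sum_{k=1}^{p-1}\frac{d_k}{2^k}.\tag{9}$$

*The remainder.* Write $Z_p=\sum\theta_{ij}z_{ij}$, where $\theta_{ij}\in[0,1]$ is the sum of $\alpha_i(I)\beta_j(J)$ over the ordered pairs $(I,J)$ occurring in $Z_p$. We have $|z_{ij}|\le|X_{ij}|\,\|\xi_i\|\,\|\eta_j\|$. At level $p$ we also have $a_Ib_I\le4^{-p}$ and $a_Ib_J+a_Jb_I\le4^{1-p}$. By Cauchy–Schwarz and $\theta_{ij}^2\le\theta_{ij}$,
$$|Z_p|\le\|X\|_{\rm F}\Big(\sum_{(I,J)}a_Ib_J\Big)^{1/2}\le\|X\|_{\rm F}\frac{\sqrt{d_p+4c_p}}{2^p}\le3\cdot2^{-p/2}\|X\|_{\rm F}.\tag{10}$$

In case (a), take $p=1+\lfloor\log_2n\rfloor$ and use $d_k\le2^k$. Then (9) and (10) give $|Z_0|\le5+10\log_2n$.

In case (b), each active cell has a jump of $q$ in its interior, so $d_k\le\min\{2^k,n\}$. Let $p\to\infty$ and use $\sum_{k\ge1}\min\{1,n2^{-k}\}\le1+\log_2n$. This gives $|Z_0|\le\gamma(n)$. ∎

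For use below, note that $\Gamma(n)=\min\{\sqrt n,\ 3\gamma(n)+4\}$.

## Appendix B. Stability under Absolute Perturbations

Let $\hat S=\sum_i\mu_i\hat v_i\hat v_i^{\mathsf T}$. For a matrix $A$, put $\tilde A_{ij}=\hat v_i^{\mathsf T}Av_j$. This change of bases preserves both matrix norms. In these bases, $H(\hat S)-H(S)$ has blocks $(H(\mu_i)-H(\lambda_j))\,\hat v_i^{\mathsf T}v_j$, while $\hat S-S$ has entries $(\mu_i-\lambda_j)\,\hat v_i^{\mathsf T}v_j$. Hence
$$\|H(\hat S)-H(S)\|=\|H^{[1]}\circ\tilde Y\|,\qquad Y=\hat S-S.\tag{11}$$
This is the finite-dimensional form of the Birman–Solomyak formula [12].

*Proof of Thm. 1.* By (11), (6) and Lemma 2(a), the difference is at most $K\Gamma(r)\varepsilon$.

Now let $n=(3+2\|S\|/\varepsilon)^2$. We discretize the spectra, as in the entropy estimates of [10]. Round the eigenvalues of $S$ and $\hat S$ toward zero to multiples of $\varepsilon$, keeping the eigenvectors, and call the results $S'$ and $\hat S'$. Each rounding changes the bank by at most $K\varepsilon$. Moreover $\|\hat S'-S'\|\le3\varepsilon$, and the rounded spectra take at most $\sqrt n\le n$ values. By (11) and Lemma 2(b),
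$$\|H(\hat S)-H(S)\|\le(2+3\gamma(n))K\varepsilon.$$
Comparing both banks with $\mathbf I\otimes H(0)$ also gives the bound $K(2\|S\|+\varepsilon)\le K\sqrt n\,\varepsilon$. The smaller of the two bounds is at most $K\Gamma(n)\varepsilon$. ∎

## Appendix C. Stability under Relative Perturbations

Let $M(\mu,\lambda)=(\mu+\lambda)H^{[1]}(\mu,\lambda)$. The integral Lipschitz condition says that $\|M(\mu,\lambda)\|\le2C$. We reduce $M$ to a divided difference by multiplying the response by $\lambda$. A similar reduction is used for relatively bounded perturbations in [13].

**Lemma 3.** *Let $H$ be of class $(B,C,K)$, and let $X$ and $n$ be as in Lemma 2. Then $\|M\circ X\|\le2C(3\gamma(n)+4)$.*

*Proof.* Put $H_0=H-H(0)$ and $G(\lambda)=\lambda H_0(\lambda)$. Taking $\mu=0$ in Def. 1 gives $\|H_0(\lambda)\|\le2C$. For $\mu\ne\lambda$,
$$2G^{[1]}(\mu,\lambda)=M(\mu,\lambda)+H_0(\mu)+H_0(\lambda).\tag{12}$$
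Hence $G$ is $3C$-Lipschitz. Let $X'$ be $X$ with the entries for which $\mu_i=\lambda_j$ set to zero. Up to reordering rows and columns, $X-X'$ is a direct sum of submatrices of $X$ and a zero block, so $\|X'\|\le2$. By (12),
$$M\circ X=2G^{[1]}\circ X-\big(H_0(\mu)+H_0(\lambda)\big)\circ X'.$$
Lemma 2 and (7) bound the two terms by $6C\gamma(n)$ and $8C$. ∎

*Proof of Thm. 3.* We may assume $S\ne0$. Put $\rho=\|S\|\varepsilon^2$. By (3),
$$\hat S-S=\hat SE+ES+A,\qquad A=-(\hat S-S)E.$$
Since $\|\hat S-S\|\le2\|S\|\varepsilon$, we have $\|A\|\le2\rho$ and $\|A\|_{\rm F}\le2\rho\sqrt r$. In the two eigenbases, $\hat SE+ES$ has entries $(\mu_i+\lambda_j)\tilde E_{ij}$. So (11) gives
$$\|H(\hat S)-H(S)\|\le\|M\circ\tilde E\|+\|H^{[1]}\circ\tilde A\|.\tag{13}$$
By (6) and case (a) of Lemmas 2 and 3, this is at most $2\Gamma(r)(C\varepsilon+K\rho)$.

Now let $n=9/\varepsilon^2$. Round both spectra toward zero to multiples of $\rho$. This gives $S'=S+R$ and $\hat S'=\hat S+\hat R$ with $\|R\|,\|\hat R\|\le\rho$. Since $\|\hat S\|\le3\|S\|$, the rounded spectra take at most $6/\varepsilon^2+1\le n$ values. Moreover
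$$\hat S'-S'=\hat S'E+ES'+A',\qquad A'=A+\hat R-R-\hat RE-ER,$$
and $\|A'\|\le6\rho$. Thus (13) holds for $S'$ and $\hat S'$, with $A'$ in place of $A$. Case (b) of Lemmas 2 and 3 gives
$$\|H(\hat S)-H(S)\|\le2K\rho+2C\varepsilon(3\gamma(n)+4)+6K\rho\,\gamma(n)\le2(3\gamma(n)+4)(C\varepsilon+K\rho).$$
Finally, $\|H_0(\lambda)\|\le2C$ gives the bound $4C\le2\sqrt n\,C\varepsilon$. The smaller of the two bounds is at most $2\Gamma(n)(C\varepsilon+K\rho)$. ∎

*Proof of Cor. 1.* Let $\varepsilon\le1/8$ and write $E=U\operatorname{diag}(\nu_j)U^{\mathsf T}$. Following [2], put $E_V=V\operatorname{diag}(\nu_j)V^{\mathsf T}$ and $E_U=E-E_V$. Then $\|E_U\|\le2\|U-V\|\varepsilon\le\delta\varepsilon\le1$.

The matrix $S_1=S+2E_VS$ has eigenvectors $V$ and eigenvalues $\lambda_j(1+2\nu_j)$. Def. 1 therefore gives $\|H(S_1)-H(S)\|\le2C\varepsilon/(1-\varepsilon)$. For $S_2=S_1+E_US_1+S_1E_U$, Thm. 3 gives $\|H(S_2)-H(S_1)\|\le2C\Gamma(N)\delta\varepsilon+O(\varepsilon^2)$. Finally, $\|\hat S-S_2\|\le4\delta\|S\|\varepsilon^2$, so Thm. 1 gives $\|H(\hat S)-H(S_2)\|=O(\varepsilon^2)$. Adding the three bounds completes the proof. ∎

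## Appendix D. Graph Neural Network Stability

*Proof of Thm. 4.* We apply the layer recursion of [2] to whole banks. Let $\hat x_\ell$ be the signals computed on $\hat S$. The assumptions on $\sigma$ give $\|x_\ell\|\le B_1\cdots B_\ell\|x\|$ and
$$\|\hat x_\ell-x_\ell\|\le B_\ell\|\hat x_{\ell-1}-x_{\ell-1}\|+\|H_\ell(\hat S)-H_\ell(S)\|\,\|x_{\ell-1}\|.\tag{14}$$
Unrolling (14) and applying Thm. 3 gives (4). For the per-bank normalization, (5) is immediate. For the per-filter normalization, $H_\ell$ is of class $\sqrt{F_\ell F_{\ell-1}}\,(1,C,K)$, and $\prod_\ell\sqrt{F_\ell F_{\ell-1}}=F^{L-1}$. ∎

## Appendix E. Lower Bounds

**The graph.** Fix an integer $m\ge1$ and $0<w\le1/2$. Put $w_k=w10^{-k}$ and $s_k=(-1)^k$. Let $W$ be the adjacency matrix of the hypercube $\{0,1\}^m$ in which the edges in direction $k$ have weight $w_k$. Then $\|W\|\le w/9$.

For $a\in\{\pm1\}^m$ and a node $v$, write $a^v=\prod_ka_k^{v_k}$. The vectors $\chi_a(v)=2^{-m/2}a^v$ form an orthonormal eigenbasis of $W$, with eigenvalues $\lambda_a=\sum_ka_kw_k$. The indicator of node $0$ is $e_0=2^{-m/2}\sum_a\chi_a$.

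**The response.** Put $y_a=\sum_ks_ka_kw_k$. For $a\ne b$, let $k=k(a,b)$ be the first index at which they differ. Then $\lambda_a-\lambda_b=2a_kw_k(1+u)$ and $y_a-y_b=2a_kw_k(s_k+u')$, with $|u|,|u'|\le1/9$. Hence
$$|\lambda_a-\lambda_b|\ge\frac{16}9w_k,\qquad\left|\frac{y_a-y_b}{\lambda_a-\lambda_b}-s_k\right|\le\frac14.\tag{15}$$
Let $f_m$ equal $y_a$ on each interval $[\lambda_a-w_m/4,\lambda_a+w_m/4]$. Extend it continuously, linearly between these intervals and by constants on the two outer rays. Then $|f_m|\le w/9$, and $f_m'=0$ outside $[-w/9,w/9]$. By (15), its Lipschitz constant is at most $\frac54\cdot\frac{16/9}{16/9-1/2}<2$.

**The perturbation.** For a node $v\ne0$, let $t(v)$ be the last index $t$ with $v_t=1$. Let $D$ be diagonal, with $D_{00}=0$ and $D_{vv}=-s_{t(v)}$ otherwise. Then $\|D\|=1$.

The next lemma adapts the classical alternating-sign example showing that dyadic martingale transforms are unbounded on $L^\infty$.

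**Lemma 4.** *Suppose $T_{aa}=0$ and $|T_{ab}-s_{k(a,b)}|\le1/3$ for $a\ne b$, with all $T_{ab}$ real. Then*
$$2^{-m}\sum_{a,b}T_{ab}\,\chi_a^{\mathsf T}D\chi_b\ge m/6.$$

*Proof.* Let $a,b$ be independent and uniform, and set $k=m+1$ when $a=b$. The left side equals $\mathbb E\big[T_{ab}\sum_vD_{vv}a^vb^v\big]$. For $1\le t\le m$,
$$\sum_{v:\,t(v)=t}a^vb^v=a_tb_t\prod_{j<t}(1+a_jb_j)=2^{t-1}\big(\mathbf 1_{k>t}-\mathbf 1_{k=t}\big).$$
The events $k>t$ and $k=t$ both have probability $2^{-t}$. So the left side is
$$\frac12\sum_{t=1}^m\Big(\mathbb E[s_tT_{ab}\mid k=t]-\mathbb E[s_tT_{ab}\mid k>t]\Big).$$
The first expectation is at least $2/3$. The second is $0$ when $t=m$. When $t<m$, the event $k=t+1$ has conditional probability $1/2$, and on it $s_tT_{ab}\le-2/3$. Since always $|T_{ab}|\le4/3$, the second expectation is at most $1/3$. Each $t$ therefore contributes at least $1/6$. ∎

**Lemma 5.** *If $Y$ is symmetric and $\|Y\|\le w_m/4$, then*
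$$e_0^{\mathsf T}\big(f_m(W+Y)-f_m(W)\big)e_0\ \ge\ 2^{-m}\sum_{a,b}f_m^{[1]}(\lambda_a,\lambda_b)\,\chi_a^{\mathsf T}Y\chi_b-\frac{200^m\|Y\|^2}w.$$

*Proof.* Every eigenvalue of $W+Y$ is within $w_m/4$ of some $\lambda_a$. With $R=(z\mathbf I-W)^{-1}$ and $\hat R=(z\mathbf I-W-Y)^{-1}$, we therefore have
$$f_m(W+Y)=\sum_a\frac{y_a}{2\pi i}\oint_{|z-\lambda_a|=w_m/2}\hat R\,dz,\qquad\hat R=R+RYR+RYRY\hat R.$$
The term $R$ gives $f_m(W)$. By residues, the term $RYR$ gives the matrix with entries $f_m^{[1]}(\lambda_a,\lambda_b)\chi_a^{\mathsf T}Y\chi_b$ in the basis $(\chi_a)$, including zeros on the diagonal. On the circles, $\|R\|\le2/w_m$ and $\|\hat R\|\le4/w_m$. So the last term contributes at most
$$2^m\cdot\frac w9\cdot\frac{w_m}2\cdot\frac{16\|Y\|^2}{w_m^3}\le\frac{200^m\|Y\|^2}w$$
in norm. ∎

*Proof of Thm. 2.* Take $w=1/2$. For infinite sign sequences, define
$$f\Big(\sum_{k\ge1}a_kw_k\Big)=\sum_{k\ge1}s_ka_kw_k.$$
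Estimate (15) holds for infinite sequences too, so $f$ is well defined and $\frac54$-Lipschitz on a Cantor set. Extend it linearly across the gaps and by constants on the outer rays. Put $h=\frac45f$.

Given $\varepsilon\le1/400$, let $m\ge1$ be the largest integer with $200^m\varepsilon\le w$. Put $c=\sum_{k>m}w_k$ and $c'=\sum_{k>m}s_kw_k$. Let $S=W+c\mathbf I$ and $\hat S=S+\varepsilon D$, which both have norm less than $1$.

Since $f(\lambda_a+c)=y_a+c'$, we have $f(S)=f_m(W)+c'\mathbf I$. Each eigenvalue of $W+\varepsilon D$ is within $\varepsilon\le w_m/4$ of some $\lambda_a$, so
$$\|f(\hat S)-f_m(W+\varepsilon D)-c'\mathbf I\|\le5\varepsilon/4.$$
Lemma 5 with $Y=\varepsilon D$, Lemma 4 and (15) now give
$$\|h(\hat S)-h(S)\|\ge\tfrac45\big(\tfrac m6-1-\tfrac54\big)\varepsilon.$$
As $\varepsilon\to0$, we have $m/\log_2(1/\varepsilon)\to1/\log_2200>1/8$. Since $\frac45\cdot\frac16\cdot\frac18=\frac1{60}$, the claim follows. ∎

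*Proof of Thm. 5.* Take $w=1/(800\tau)$. Let $m$ be the largest integer such that $2^m\le N$ and $30\cdot200^m\varepsilon\le w$. The hypotheses give $m\ge1$. By maximality, either $N<2^{m+1}$ or $1/(\tau\varepsilon)<24000\cdot200^{m+1}<2^{31m}$. In both cases
$$\log_2\min\{N,1/(\tau\varepsilon)\}\le31m.\tag{16}$$
Let $S=\mathbf I+W$, the hypercube with unit self-loops, and let $E=\varepsilon D$.

*The filter.* Put
$$g(\lambda)=\tfrac C4\big(f_m(\lambda-1)-\tfrac w9\big),\qquad h=1+g,\qquad\beta=\tfrac{Cw}{18}.$$
Then $-\beta\le g\le0$ and $L\beta\le1/14400$. In particular $0\le h\le1$, and $h$ is $C/2$-Lipschitz. Identity (12) holds with $g$ in place of $H_0$. It bounds the integral Lipschitz constant of $h$ by
$$\operatorname{ess\,sup}|\lambda g'(\lambda)|+2\sup|g|\le\tfrac{19}{36}C+\tfrac1{18}C<C.\tag{17}$$
So $h$ is of class $(1,C,C)$.

*One layer.* Let $Y=ES+SE$. Then $\|Y\|^2\le5\varepsilon^2$, $\|Y\|\le w_m/4$, and
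$$\chi_a^{\mathsf T}Y\chi_b=2\varepsilon\big(1+\tfrac{\lambda_a+\lambda_b}2\big)\chi_a^{\mathsf T}D\chi_b.$$
By (15), the numbers $T_{ab}=(1+\frac{\lambda_a+\lambda_b}2)f_m^{[1]}(\lambda_a,\lambda_b)$ satisfy the hypothesis of Lemma 4, because $\frac14+\frac54\cdot\frac1{18}<\frac13$. Put $\Delta=g(\hat S)-g(S)$. Then
$$e_0^{\mathsf T}\Delta e_0\ge\frac C4\Big(\frac{m\varepsilon}3-\frac\varepsilon6\Big)\ge\frac{Cm\varepsilon}{24},\qquad\|\Delta\|\le2(40+30m)(1+2\varepsilon)C\varepsilon\le150\,Cm\varepsilon.\tag{18}$$
The first bound comes from Lemmas 4 and 5, and the second from Thm. 3 with $r=2^m$.

*Depth.* Consider the ReLU network of width one with filter $h$ in every layer and input $e_0$. All $x_\ell$ are nonnegative and have norm at most $1$. Since $x_{\ell+1}=\sigma(x_\ell+g(S)x_\ell)$ and $\sigma(x_\ell)=x_\ell$, we get $\|x_\ell-e_0\|\le\ell\beta$. The same holds for $\hat x_\ell$. By (14), $\|\hat x_\ell-x_\ell\|\le\ell\|\Delta\|$.

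At node $0$ the argument of $\sigma$ is always at least $1-L\beta>0$, so $\sigma$ acts there as the identity. Hence
$$e_0^{\mathsf T}(\hat x_L-x_L)=\sum_{\ell=0}^{L-1}e_0^{\mathsf T}\Big[\Delta e_0+\Delta(\hat x_\ell-e_0)+g(S)(\hat x_\ell-x_\ell)\Big].$$
By (18),
$$e_0^{\mathsf T}(\hat x_L-x_L)\ge LCm\varepsilon\Big(\frac1{24}-300L\beta\Big)\ge\frac{LCm\varepsilon}{48}.\tag{19}$$

*Permutations.* Translations of the hypercube preserve $S$ and act transitively on the nodes. By equivariance, $e_v^{\mathsf T}\Phi(S,e_v)$ does not depend on the node $v$. Given any permutation $P$, take $x=Pe_0$. The entry at node $0$ of $\Phi(\hat S,P^{\mathsf T}x)-P^{\mathsf T}\Phi(S,x)$ is then the left side of (19). So (19) is a lower bound for the distance modulo permutation.

*Width.* Take $F_0=F_L=1$ and hidden width $F$, and set every filter equal to $h$. By positive homogeneity of the ReLU, the output is $F^{L-1}$ times that of the network of width one. For the per-bank normalization, divide layer $\ell$ by $\sqrt{F_\ell F_{\ell-1}}$. Each bank is then of class $(1,C,C)$, and the output is that of the network of width one. With (16), this proves the claimed bound with $1488$ in place of $1500$.

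*Power series.* Convolve $h$ with a Gaussian density of standard deviation $s$. The result is entire and converges uniformly to $h$ as $s\to0$. Convolution preserves the bounds on $g$ and $g'$, and increases the left side of (17) by at most $Cs/2$. For small $s$, the new filter is therefore of class $(1,C,C)$. The left side of (19) depends continuously on the filter, so the slack between $1488$ and $1500$ absorbs the change. ∎
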